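\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\WB}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\,\frac{dr\,dz}{r}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Exact Asymptotics of BDDC for the Cardiac EMI Model\\ and the Poisson Problem on Three-Dimensional Polyhedral Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading term, including its constant, of the condition number $\kappa$ of Balancing Domain Decomposition by Constraints (BDDC) for the three-dimensional cardiac Extracellular--Membrane--Intracellular (EMI) model. We assume regular polyhedral partitions, matching quasi-uniform meshes, an insulating boundary and bounded conductivity contrast. With deluxe scaling and primal face averages,
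\[
\sqrt{\kappa}=\frac{2}{\pi}\sqrt{\mu}\,L+O(\sqrt L),\qquad L=1+\ln^+\frac{H}{\max\{h,\ell\}},
\]
uniformly in the mesh size, the time step and the number of cells. The length $\ell$ is proportional to the time step, and $\mu$ is an eigenvalue of a small matrix built from the dihedral angles and conductivities at an edge. In particular, $\kappa$ stays bounded under mesh refinement at a fixed time step. The case $\ell=0$ is classical BDDC, and for the Poisson problem on cubes we obtain $\kappa=(16/\pi^4+o(1))\ln^2(H/h)$. We also find the smallest leading constant attainable by any scaling that acts face by face. Finally, at a fixed time step, $\kappa$ grows at least linearly in $H/h$ with $\rho$-scaling, and with every face-wise scaling if adjacent cells carry only vertex and edge constraints. This corrects a polylogarithmic bound stated for these methods.
\end{abstract}

\section{Introduction}

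This work determines the leading term of the condition number of BDDC preconditioners for cardiac cell-by-cell models in three dimensions. Our starting point is the paper of G\"obel et al.\ \cite{G}, which builds on the two-dimensional study \cite{H}. It states the bound $C(1+\log(H/h))^2$ for a composite Discontinuous Galerkin (DG) discretization of the EMI model with $\rho$-scaling, with or without primal face averages. That paper leaves three questions open. Without face averages its measured condition numbers grow almost linearly in $H/h$: is this only a pre-asymptotic effect? How does the shape of the cells enter? Would another scaling, such as deluxe scaling, do better? An upper bound with an unspecified constant cannot answer these questions.

Bounds of the form $C(1+\log(H/h))^2$ go back to \cite{BPS}. For BDDC \cite{D} and the closely related FETI-DP method, see \cite{KWD,MDT,TW}. The order is known to be sharp for several substructuring methods \cite{BS,BH}. Local Fourier analysis gives numerical values on structured two-dimensional grids \cite{BHM}, and the $(\ln r)^2$ singularities that the Neumann--Neumann iteration creates at a cross point are described in \cite{CG}. We know of no earlier determination of the leading constant, even for the Laplacian on cubes. The spaces used for composite DG methods come from \cite{DGS}. Deluxe scaling was introduced in \cite{DW} and analyzed for composite DG methods with a mesh-dependent penalty in \cite{DGS2}. A bound $C(1+\log(H/h))^2$ for a mixed discretization of the EMI model has recently been given in \cite{CKPZ}.

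We work with matching meshes on polyhedral partitions (Assumption~\ref{ass}) and bounded conductivity contrast. The time step $\tau$ enters through the length $\ell=\tau\sigma_{\max}/C_m$. Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the formula in the abstract, for deluxe scaling and for a family of weighted scalings. If a fixed fraction of the edges attains the constant $\mu$, it gives the square root of every eigenvalue up to $O(\sqrt L)$.
\item Theorem~\ref{thm:opt} is a lower bound for all face-wise scalings, with arbitrary matrices as weights, and all primal spaces of a given size. Its leading constant is attained.
\item Theorem~\ref{thm:lin} shows that, at a fixed time step, the condition numbers of both methods defined in \cite{G} grow at least linearly in $H/h$. The bound stated there therefore does not hold in that regime.
\end{itemize}
The proof reduces the jump operator, up to an error $O(\sqrt L)$, to a one-dimensional problem in the logarithm of the distance to each edge. It uses face cutoff functions in the classical way \cite{TW}, but chooses them so that no constant factor is lost.

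Section~\ref{sec:emi} recalls the discrete model. Section~\ref{sec:bddc} introduces the preconditioners and the technical tools. Section~\ref{sec:proof} proves the theorems, and Section~\ref{sec:ex} evaluates the constants.

\section{The EMI model}\label{sec:emi}

A convex polyhedron $\Omega\subset\R^3$ is partitioned into the extracellular space $\Omega_0$ and cells $\Omega_1,\dots,\Omega_N$, with constant conductivities $\sigma_i>0$. The potentials satisfy
\[
-\operatorname{div}(\sigma_i\nabla u_i)=0\ \text{ in }\Omega_i,\qquad
-\sigma_i\partial_{n_i}u_i=C_m\partial_t(u_i-u_j)+I_{ij}\ \text{ on }F_{ij},
\]
with no flux through $\partial\Omega$. Here $F_{ij}=F_{ji}$ is the face between $\Omega_i$ and $\Omega_j$, $C_m$ is the membrane capacitance, and $I_{ij}$ is the ionic or gap junction current.

\subsection{Weak Formulation}

As in \cite{G,H}, each time step treats diffusion implicitly and $I_{ij}$ explicitly. We divide the resulting bilinear form by $\tau\sigma_{\max}$ and write $\sigma_i$ for $\sigma_i/\sigma_{\max}$. This gives
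\begin{equation}\label{form}
\sum_i\sigma_i\int_{\Omega_i}\nabla u_i\cdot\nabla v_i+\frac1\ell\sum_{F=F_{ij}}\int_F(u_i-u_j)(v_i-v_j),
\qquad \ell=\frac{\tau\sigma_{\max}}{C_m}.
\end{equation}
We include the case $\ell=0$, in which the potentials are required to be continuous and the last sum is dropped. This is the usual scalar diffusion problem.

\subsection{Space Discretization}

Let $\mathcal T_H$ and its refinement $\mathcal T_h$ be conforming, shape-regular, quasi-uniform tetrahedral meshes of $\Omega$, with maximal diameters $H$ and $h$. We assume that $h/H$ is below a small fixed constant. Each $\Omega_i$ is a union of coarse elements, and $F_{ij}$ is the union of the closed coarse triangles shared by $\Omega_i$ and $\Omega_j$. The \emph{wire basket} $\WB$ is the set of points that lie on at least two faces. The coarse edges contained in $\WB$ are the \emph{junction edges}, and $N_J$ is their number.

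\begin{assumption}\label{ass}
The $\Omega_i$ are Lipschitz domains whose Lipschitz character at scale $H$ is uniformly bounded. Every face is connected, has diameter $O(H)$ and contains a junction edge. No junction edge is contained in $\partial\Omega$.
\end{assumption}

The diameter of $\Omega_0$ and its number of faces are not restricted. Let $V_i$ and $V_h$ be the continuous piecewise linear functions on $\Omega_i$ and on $\Omega$, respectively. The system matrix $K$ represents \eqref{form} on $\prod_iV_i$, or on $V_h$ if $\ell=0$. We set $\ln^+=\max\{\ln,0\}$ and
\[
\eps=\min\{H,\max\{h,\ell\}\},\qquad L=1+\ln(H/\eps).
\]

\begin{remark}
The constants in $C$, $O(\cdot)$, $\lesssim$ and $\sim$ may depend on the mesh regularity, the bounds in Assumption~\ref{ass}, the contrast $\sigma_{\max}/\sigma_{\min}$, and the bounds required in the definitions below. They do not depend on $h$, $H$, $\ell$, $N$ or the index of an eigenvalue. Outside the statements of the results we rescale so that $H=1$.
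\end{remark}

\section{BDDC and Function Spaces}\label{sec:bddc}

\subsection{Function Spaces}

Following \cite{DGS,G}, subdomain $i$ holds its own potential $w_i\in V_i$ and, on each face $F_{ij}$, a piecewise linear copy $w_{ij}$ of its neighbor's potential. Let $W$ be the space of all such families, with energy
\[
|w|^2=\sum_i\Big(\sigma_i\|\nabla w_i\|^2_{L^2(\Omega_i)}+\frac1{2\ell}\sum_j\|w_i-w_{ij}\|^2_{L^2(F_{ij})}\Big).
\]
We call the face terms the \emph{membrane energy}. If $\ell=0$, we omit them and impose $w_{ij}=w_i$ on $F_{ij}$. The assembled space $\widehat W\subset W$ is defined by $w_{ij}=w_j$ on every face. On it the energy is that of \eqref{form}.

\begin{definition}
A \emph{primal space} is specified by $n_c$ linear constraints on interface values. They must define a space $\widetilde W$ with $\widehat W\subset\widetilde W\subset W$ in which only the constants have zero energy. It is \emph{local} if each constraint involves the values on one closed face, with boundedly many constraints per face. A local primal space is \emph{standard} if its constraints include one of the following:
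\begin{itemize}
\item[(F)] $w_i$ and $w_{ji}$ have the same average over $F_{ij}$, for all $i,j$;
\item[(E)] $\ell=0$, and on each junction edge all adjacent $w_i$ have the same average.
\end{itemize}
\end{definition}

The vertex, edge and face constraints of \cite{G} give a standard primal space.

We next describe the neighborhoods of the edges. Let $r(x)=\min\{1,\operatorname{dist}(x,\WB)\}$, and let $\nu(x)$ be the distance to the nearest coarse vertex. Around a junction edge $E$ we use cylindrical coordinates $(r,\varphi,z)$ with $0<z<|E|$, and put
\[
R(z)=\eta\min\{z,|E|-z\},\qquad U_E=\{r<R(z)\},\qquad U=\bigcup_EU_E,\qquad U^\eps=U\cap\{r>\eps\}.
\]
By shape regularity we can fix $\eta\sim1$, $\eta\le1$, with the following properties. We have $R\le1/2$. The doubled sets $\{r<2R(z)\}$ are disjoint, and each lies in the interior of the union of the coarse elements containing its edge. On these sets the two meanings of $r$ agree. Note that $r\gtrsim\nu$ outside $U$ and $R\gtrsim\nu$ in $U$.

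Since the subdomains are Lipschitz, $U_E$ consists of $q\ge3$ \emph{wedges} that belong to distinct subdomains, and $q\lesssim1$. When $E$ is fixed we number them cyclically by $i=1,\dots,q$ and denote their angles by $\alpha_i$.

\subsection{Schur Bilinear Form and Scaling Operators}

Let $\HH$ denote discrete harmonic extension from the interface. The Schur seminorm $|w|_S=|\HH w|\le|w|$ depends only on interface values. These values split by nodes as $w_\WB+\sum_Fw_F$. Here $w_\WB\in W_\WB$ is supported at the nodes of $\WB$, and $w_F\in W_F$ at the nodes of $F\setminus\WB$. We write $\widehat W_F$ for the assembled elements of $W_F$.

A \emph{scaling} is a linear projection $E_D$ of the interface values onto the assembled ones, and $P=I-E_D$ is its \emph{jump operator}. The scaling is \emph{face-wise} if it maps $W_\WB$ and each $W_F$ into themselves. One example is the $\rho$-scaling of \cite{G}, which at the nodes of $F_{ij}\setminus\WB$ reads
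\begin{equation}\label{rho}
(E_Dw)_i=\frac{\sigma_iw_i+\sigma_jw_{ji}}{\sigma_i+\sigma_j}.
\end{equation}

For our upper bounds, the rule on the wire basket only has to satisfy
\begin{equation}\label{W}
\beta(Pv)\lesssim\beta(v)\quad(v\in W_\WB),\qquad
\beta(v)=\sum_{x\in\WB}\Big(h\sum_iv_i(x)^2+\frac{h^2}{\ell}\sum_{i,j}(v_i-v_{ij})(x)^2\Big).
\end{equation}
The outer sum is over nodes, and the last term is absent if $\ell=0$. We have $|v|_S^2\sim\beta(v)$ on $W_\WB$. Extension by zero gives one inequality. For the other, mass matrices are equivalent to their diagonals, and each wire basket node of $\Omega_i$ is joined by boundedly many fine edges to a face node where $v_i=0$. Hence \eqref{W} holds for the deluxe rule, which groups the nodes of $\WB$ into edges and vertices and projects $S$-orthogonally on each group. If $\ell=0$, it also holds for any nodal convex average.

A \emph{multiplier} is a locally Lipschitz function $\vartheta$ on $\overline\Omega\setminus\WB$ with $|\vartheta|+r|\nabla\vartheta|\lesssim1$ that is, on each wedge, an affine function of $\varphi$ alone. \emph{Weights} are multipliers $\delta_{ij}$ and $\delta_{ji}=1-\delta_{ij}$, one pair per face, that are constant on each $U_E$. Any bounded values $\delta^E_{ij}$ on the sets $U_E$ can be realized by
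\[
\delta_{ij}=\tfrac12+\sum_E\chi_E\,(\delta_{ij}^E-\tfrac12),\qquad \chi_E=\min\{1,\max\{0,2-r/R(z)\}\},
\]
where $\chi_E$ is extended by zero outside the doubled set of $E$.

\begin{definition}\label{def:scal}
The following two scalings are face-wise and use any wire basket rule satisfying \eqref{W}.
\begin{itemize}
\item \emph{Deluxe scaling.} On $W_F$, $E_D$ is the $S$-orthogonal projection onto $\widehat W_F$. We denote its jump operator by $P^{\rm dlx}$ and associate with it the weights
\begin{equation}\label{dlx}
\delta_{ij}^E=\frac{b_i}{b_i+b_j},\qquad b_i=\frac{\sigma_i}{\alpha_i}\qquad(E\subset F_{ij}).
\end{equation}
\item \emph{$\delta$-scaling}, for given weights $\delta$. On $W_F$, $P=J_\delta P^{\rm dlx}$. Here $J_\delta v$ is obtained by subtracting $\delta_{ij}v_i+\delta_{ji}v_j$ from all four values $v_i,v_j,v_{ij},v_{ji}$ at each node of $F_{ij}\setminus\WB$.
\end{itemize}
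\end{definition}

The first is the usual deluxe average formed with the principal face blocks of the two local Schur complements. The second is a scaling because $J_\delta v-v\in\widehat W_F$. If $\ell=0$, then $J_\delta$ vanishes on $\widehat W_F$, so $\delta$-scaling is the nodal average $\delta_{ij}w_i+\delta_{ji}w_j$. It then includes classical $\rho$-scaling.

\subsection{The BDDC preconditioner}

We work modulo constants. Let $\widetilde S$ be the Schur complement on $\widetilde W$, and let $K_{II}$ be the interior block of $K$. The preconditioner for the full system is \cite{D,MDT}
\[
M^{-1}=K_{II}^{-1}+\HH E_D\widetilde S^{-1}E_D^T\HH^T.
\]
The operator $M^{-1}K$ is the identity on interior functions. On discrete harmonic functions it is $E_DE_D^*$, with the adjoint taken in the energy. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are therefore ones and the squared nonzero singular values of $E_D$. The latter are at least one because $E_D$ is a projection. We set $\lambda_n=1$ beyond the dimension. Since $E_D+P=I$,
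\begin{equation}\label{sv}
\kappa=\kappa(M^{-1}K)=\lambda_1=\sup_{w\in\widetilde W}\frac{|E_Dw|_S^2}{|w|^2},\qquad
\big|\sqrt{\lambda_n}-s_n\big|\le1,
\end{equation}
where $s_n$ is the $n$th singular value of $P$ on $\widetilde W$, from the norm $|\cdot|$ to the norm $|\cdot|_S$.

\subsection{Technical Tools}

Hardy's inequality on each coarse element, and the $W^{1,1}$ trace inequality applied to $u^2/\nu$, give
\begin{equation}\label{hardy}
\int_\Omega\frac{u^2}{\nu^2}+\sum_F\int_F\frac{u^2}{\nu}\lesssim\|u\|^2_{H^1(\Omega)}.
\end{equation}
The error terms near the edges will be measured in the norm
\[
\|u\|_\eps^2=\|u\|_{H^1(\Omega)}^2+\int_\Omega\frac{\eps^2u^2}{(r+\eps)^4}+\sum_F\int_F\frac{\eps\,u^2}{(r+\eps)^2}.
\]
Since $h\le\eps$, every $u\in V_h$ satisfies the nodal estimate
\begin{equation}\label{nodal}
\frac{h^2}{\eps}\sum_{x\in F,\ r(x)\le\eps}u(x)^2\lesssim\|u\|_\eps^2.
\end{equation}

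\begin{lemma}\label{lem:log}
For $u\in H^1(\Omega)$ we have $\|u\|_\eps^2\lesssim L\|u\|^2_{H^1(\Omega)}$.
\end{lemma}

\begin{proof}
Outside $U$ this follows from \eqref{hardy}. In $U_E$, fix $z$ and let $G(z)$ be the integral of $|\nabla u|^2+R^{-2}u^2$ over the disc $r<R(z)$. By Cauchy--Schwarz in $r$, the circular mean satisfies $\bar u(r)^2\lesssim(1+\ln(R/r))G(z)$. Also $\max_\varphi|u-\bar u|^2\lesssim r^2\int|\nabla u|^2d\varphi$. Therefore
\[
\int_0^R\frac{\eps}{(r+\eps)^2}\max_\varphi u^2\,dr\lesssim L\,G(z).
\]
This bounds both weighted terms, because $\eps^2r/(r+\eps)^4\le\eps/(r+\eps)^2$. Integrate in $z$, sum over $E$, and use $R\gtrsim\nu$ and \eqref{hardy}.
\end{proof}

Let $\omega_F$ consist of two layers of coarse elements around $F$. These sets have bounded overlap. Let $\chi_F$ be the coarse piecewise linear function that equals one on the first layer and zero at all other coarse vertices. Direct integration gives $\|\chi_F\|_\eps\lesssim1$. The next lemma is a standard extension result.

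\begin{lemma}\label{lem:ext}
Let $F$ be a face of $\Omega_i$, and let $\bar u$ denote the mean over $F$. There is a linear map $\mathcal L_i:V_i\to V_h$ such that $\mathcal L_iu=u-\bar u$ on the coarse elements of $\Omega_i$ that touch $F$, and
\[
\|\mathcal L_iu\|_{H^1(\Omega)}\lesssim\|\nabla u\|_{L^2(\Omega_i\cap\omega_F)}.
\]
\end{lemma}

\begin{proof}
Let $\omega'$ be the union of those elements, and let $\omega''$ be the union of the coarse elements of $\Omega_i$ touching $\omega'$. The boundedly many elements of $\omega''$ are connected through triangles, since $\Omega_i$ is Lipschitz and $F$ is connected. So Poincar\'e's inequality holds for $u-\bar u$ on $\omega''$. Multiply $u-\bar u$ by a coarse cutoff that equals one on $\omega'$ and vanishes on $\Omega_i\setminus\omega''$, and extend the product from $\Omega_i$ by Stein's $H^1$-bounded operator \cite{St}. Then apply the $H^1$-stable Scott--Zhang projection \cite{SZ}, with averaging simplices in $\overline{\omega'}$ for the nodes of $\overline{\omega'}$.
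\end{proof}

We now construct a face cutoff $\theta_F$. Let $B$ be the union of the other faces and of the coarse elements that do not touch $F$. Since $F\cap B\subset\WB$, shape regularity gives $\operatorname{dist}(x,F)+\operatorname{dist}(x,B)\gtrsim r(x)$. For $E\subset F$, let $\theta_{F,E}(\varphi)$ be one on $F$, zero on the other faces at $E$, and affine on each wedge. For $E\not\subset F$, let $\theta_{F,E}=0$. Then
\[
\theta_F=\Big(1-\sum_E\chi_E\Big)\frac{\operatorname{dist}(x,B)}{\operatorname{dist}(x,F)+\operatorname{dist}(x,B)}+\sum_E\chi_E\theta_{F,E}
\]
is a multiplier. It equals one on $F\setminus\WB$, zero on $B\setminus\WB$, and $\theta_{F,E}$ on $U_E$.

Fix $c_0\sim1$, $c_0\le1$, such that $r\ge c_0h$ at all fine nodes outside $\WB$. Put $\zeta_s=\min\{1,r/(c_0s)\}$, and let $I_h$ denote nodal interpolation.

\begin{lemma}\label{lem:int}
Let $\vartheta$ be a multiplier and $u\in V_h$. For $h\le s\le1$ and $f=\zeta_s\vartheta$ we have, pointwise,
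\begin{equation}\label{point}
|\nabla I_h(fu)-u\nabla I_hf|\lesssim|\nabla u|,\qquad|\nabla I_hf|\lesssim(r+s)^{-1}.
\end{equation}
Moreover, $\|\nabla I_h(\zeta_\eps\vartheta u)-\mathbf 1_{U^\eps}\,u\nabla\vartheta\|_{L^2(\Omega)}\lesssim\|u\|_\eps$.
\end{lemma}

\begin{proof}
The function $f$, set to zero on $\WB$, is Lipschitz with $|\nabla f|\lesssim(r+s)^{-1}$. On a fine element $T$, the quantity $r+s$ varies by a bounded factor. This gives the second bound in \eqref{point}. For the first, write $I_h(fu)=u_TI_hf+I_h(f(u-u_T))$, where $u_T$ is the mean on $T$. Then use $|u-u_T|\le h|\nabla u|$ and an inverse inequality.

Now take $s=\eps$. We claim that
\[
|\nabla I_hf-\mathbf 1_{U^\eps}\nabla\vartheta|\lesssim\frac{\eps}{(r+\eps)^2}+\frac1\nu.
\]
If $T$ meets $\{r\le\eps\}$, the left side is $O(1/\eps)$ and $r\le2\eps$ on $T$. If $T\subset U^\eps$, then $T$ lies in one wedge, $f=\vartheta$ there, and $|\nabla^2\vartheta|\lesssim r^{-2}$. The left side is then $O(h/r^2)$. On every other element $r\gtrsim\nu$, and the left side is $O(1/r)$. The claim, \eqref{point} and \eqref{hardy} complete the proof.
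\end{proof}

\begin{lemma}\label{lem:face}
For $v_F\in W_F$ we have $|J_\delta v_F|_S\lesssim|v_F|_S$ and $|\sum_Fv_F|_S^2\lesssim\sum_F|v_F|_S^2$.
\end{lemma}

\begin{proof}
Let $v=\HH v_F$, $F=F_{ij}$ and $k\in\{i,j\}$. At each junction edge $E\subset F$, the function $v_k$ vanishes on the other coarse triangle that bounds wedge $k$. There is at least one such edge, so Lemma~\ref{lem:ext} and the trace inequality give $|\bar v_k|\lesssim|v|$. Thus $u_k=\mathcal L_kv_k+\bar v_k\chi_F$ satisfies $\|u_k\|_{H^1(\Omega)}\lesssim|v|$.

For $E\subset F$, the function $u_k$ vanishes at one point of every circle around $E$ in $U_E$. Hence $\int_{U_E}u_k^2/r^2\lesssim|v|^2$.

Let $f=\zeta_h\theta_F$ or $f=\zeta_h\theta_F\delta_{ij}$. Then $f=0$ on $U_E$ for $E\not\subset F$, so $|\nabla I_hf|\lesssim1/\nu$ outside $\bigcup_{E\subset F}U_E$. By \eqref{point} and \eqref{hardy}, $\|\nabla I_h(fu_k)\|_{L^2}\lesssim|v|$. Linear combinations of these functions extend $v_F$ and $J_\delta v_F$ and are supported in $\omega_F$. Both claims follow, since $J_\delta$ preserves the membrane energy and the sets $\omega_F$ have bounded overlap.
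\end{proof}

\section{Sharp Bounds for the Jump Operator}\label{sec:proof}

The leading constant comes from an eigenvalue problem of size $q$ at each junction edge.

\begin{definition}
Let $E$ be a junction edge with weights $\delta_{ij}=\delta^E_{ij}$. For $m\in\R^q$, put $g_{ij}=\delta_{ij}m_i+\delta_{ji}m_j$ and
\[
Q_E^\delta(m)=\sum_{i=1}^q\frac{\sigma_i}{\alpha_i}\,(g_{i,i+1}-g_{i,i-1})^2,\qquad
A_E(m)=\sum_{i=1}^q\sigma_i\alpha_im_i^2.
\]
The \emph{junction constants} are
\[
\mu_E(\delta)=\max_{m\ne0}\frac{Q_E^\delta(m)}{A_E(m)},\qquad
\mu=\max_E\mu_E(\delta),\qquad
\mu_*=\max_E\min_\delta\mu_E(\delta).
\]
\end{definition}

For the $i$th unit vector $\mathbf e_i$ we have
\begin{equation}\label{unit}
Q_E^\delta(\mathbf e_i)\ge b_{i+1}\delta_{i,i+1}^2+b_{i-1}\delta_{i,i-1}^2.
\end{equation}
Hence the minimum over real weights is attained at bounded weights, and $\mu_*\sim1$.

For $w\in W$, let $m_i(r,z)$ be the mean of $w_i$ over the angular interval of wedge $i$. Define
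\[
\QQ(w)=\sum_E\iint_{D_E}Q_E^\delta(m)\dm,\qquad D_E=\{(r,z):\eps<r<R(z)\}.
\]
For $F=F_{ij}$, let $e_F$ be the part of $|w|^2$ located in $\omega_F$, so that $\sum_Fe_F\lesssim|w|^2$. Let $c_{ij}$ be the mean of $w_i-w_j$ over $F$, and put
\[
y_{ij}=y'_{ij}+c_{ij}\chi_F,\qquad y'_{ij}=\mathcal L_iw_i-\mathcal L_jw_j,\qquad\text{so that }\ \|y'_{ij}\|^2_{H^1(\Omega)}\lesssim e_F.
\]
Then $y_{ij}=-y_{ji}\in V_h$ equals $w_i-w_j$ on $F$. Integrating the angular derivatives of $y_{ij}$, $w_i$ and $w_j$ from $F$ gives, for $E\subset F$,
\begin{equation}\label{ang}
\iint_{r<R(z)}\max_\varphi|y_{ij}-(m_i-m_j)|^2\dm\lesssim e_F.
\end{equation}

The next lemma is the main step.

\begin{lemma}\label{lem:red}
Let the primal space be standard. For $\delta$-scaling, and for deluxe scaling with the weights \eqref{dlx},
\[
\big|\,|Pw|_S-\QQ(w)^{1/2}\big|\lesssim\sqrt L\,|w|\qquad\text{for all }w\in\widetilde W.
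\]
\end{lemma}

\begin{proof}
\emph{Preliminary estimates.} Suppose that $\ell>0$. Subtract from $w$ the assembled function with the same own potentials $w_i$. The remainder has zero own potentials and copies $w_{ij}-w_j$, and $Pw$ is unchanged. Applying \eqref{W} and Lemma~\ref{lem:face} to the blocks of the remainder gives, for every $w\in W$,
\begin{equation}\label{owner}
|Pw|_S^2\lesssim|w|^2+\frac1\ell\sum_F\|w_i-w_j\|^2_{L^2(F)}\lesssim|w|^2+\frac1\ell\sum_F(e_F+c_{ij}^2).
\end{equation}
Under (F), $c_{ij}$ is the mean of $w_{ji}-w_j$, so $c_{ij}^2\lesssim\ell e_F$. If $\ell>1$, then $\QQ=0$ and \eqref{owner} proves the lemma. From now on let $\ell\le1$, so that $\ell\le\eps$.

Under (E), $-c_{ij}$ is an edge average of $y'_{ij}$. Then \eqref{nodal} and Lemma~\ref{lem:log} give $c_{ij}^2\lesssim Le_F$. In both cases,
\begin{equation}\label{y}
\|y_{ij}\|_\eps^2\lesssim Le_F.
\end{equation}

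\emph{Wire basket terms.} We may subtract any assembled function from $w_\WB$ before applying \eqref{W}. If $\ell>h$, we subtract the own potentials as above. If $\ell\le h$, at each node $x$ we subtract one of the numbers $w_i(x)$ from all values at $x$. The subdomains at $x$ are connected through faces containing $x$, so the remaining own values are sums of boundedly many $y_{ij}(x)$. In either case, \eqref{nodal} and \eqref{y} yield
\begin{equation}\label{wb}
|Pw_\WB|_S^2\lesssim|w|^2+\frac{h^2}{\eps}\sum_F\sum_{x\in F\cap\WB}y_{ij}(x)^2\lesssim L|w|^2.
\end{equation}

\emph{Face terms.} For $F=F_{ij}$, define $v^F\in W$ by
\[
v_i^F=I_h(\zeta_\eps\theta_F\delta_{ji}y_{ij})\ \text{ in }\Omega_i,\qquad
v_{ij}^F=v_j^F+w_{ij}-w_j\ \text{ at the nodes of }F\setminus\WB,
\]
and by the same formulas with $i$ and $j$ exchanged. All other values are zero. The interface values of $v^F$ lie in $w_F+\widehat W_F$. At the nodes of $F\setminus\WB$,
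\[
v_i^F-v_{ij}^F=(w_i-w_{ij})-(1-\zeta_\eps)y_{ij}.
\]
The last term vanishes if $\ell\le h$, so the definition is also valid for $\ell=0$. If $\ell>h$, then $\ell=\eps$ and this term is controlled by \eqref{nodal}. Thus the membrane energy of $v^F$ is $O(Le_F)$. Lemma~\ref{lem:int}, \eqref{y} and \eqref{ang} give
\begin{equation}\label{X}
\|\nabla v_i^F-X_i^F\|^2_{L^2(\Omega_i)}\lesssim Le_F,\qquad
X_i^F=\mathbf 1_{U^\eps}\,\delta_{ji}(m_i-m_j)\nabla\theta_F.
\end{equation}

We claim that
\begin{equation}\label{close}
|Pw_F-v^F|_S^2\lesssim Le_F.
\end{equation}
Consider deluxe scaling first. Then $v^F-Pw_F$ is the $S$-orthogonal projection of $v^F$ onto $\widehat W_F$. Let $p$ be the discrete harmonic extension of an element of $\widehat W_F$. The Schur product of $v^F$ and $p$ equals their energy product. By \eqref{X}, up to an error $O(\sqrt{Le_F}\,|p|)$, this product is
\begin{equation}\label{res}
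\sum_{k=i,j}\sigma_k\int_{\Omega_k}X_k^F\cdot\nabla p_k
=\sum_{E\subset F}\iint_{D_E}(m_i-m_j)\,\big(b_i\delta_{ji}p_i-b_j\delta_{ij}p_j\big)\big|_F\dm.
\end{equation}
Here we integrated in $\varphi$ and used that $p$ vanishes on all other faces. The weights \eqref{dlx} satisfy $b_i\delta_{ji}=b_j\delta_{ij}$, so only the jump $p_i-p_j$ appears. This jump satisfies $\|p_i-p_j\|^2_{L^2(F)}\le\ell|p|^2\le\eps|p|^2$. Moreover, \eqref{ang} and \eqref{y} give
\[
\eps\iint_{D_E}\frac{(m_i-m_j)^2}{r^2}\,dr\,dz\lesssim Le_F.
\]
By Cauchy--Schwarz, \eqref{res} is $O(\sqrt{Le_F}\,|p|)$. This proves \eqref{close} for deluxe scaling. The map $J_\delta$ takes the interface values of $v^F$ for the weights \eqref{dlx} to those of $v^F$ for the weights $\delta$. So Lemma~\ref{lem:face} gives \eqref{close} for $\delta$-scaling.

\emph{Summation.} Let $v=\sum_Fv^F$ and $X_i=\sum_FX_i^F$. By \eqref{wb}, \eqref{close} and Lemma~\ref{lem:face}, we have $|Pw-v|_S\lesssim\sqrt L|w|$. Since $\delta_{ji}(m_i-m_j)=m_i-g_{ij}$, on wedge $i$ of $U^\eps$
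\[
X_i=\frac{g_{i,i-1}-g_{i,i+1}}{\alpha_ir}\,\mathbf e_\varphi,\qquad\text{and hence}\qquad\sum_i\sigma_i\|X_i\|_{L^2}^2=\QQ(w).
\]
Bounded overlap and \eqref{X} give $|v|_S\le|v|\le\QQ(w)^{1/2}+C\sqrt L|w|$. Conversely, integration in $\varphi$ shows that $\int X_i\cdot\nabla v_i$ depends only on the interface values of $v_i$. Therefore
\[
\QQ(w)^{1/2}|v|_S\ge\sum_i\sigma_i\int X_i\cdot\nabla(\HH v)_i=\sum_i\sigma_i\int X_i\cdot\nabla v_i\ge\QQ(w)-C\sqrt L\,|w|\,\QQ(w)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:up}
Let the primal space be standard. The inequality
\[
\QQ(w)^{1/2}\le\Big(\frac2\pi\sqrt\mu\,\ln^+\frac1{k\eps}+C\sqrt L\Big)|w|
\]
holds on all of $\widetilde W$ for $k=1$. For each integer $k\ge2$, it holds on a subspace of codimension at most $CkN_J$.
\end{lemma}

\begin{proof}
We may assume that $\ell\le1$. Put $t=\ln(1/r)$ and $e_E=\sum_{F\supset E}e_F$. Jensen's inequality gives
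\begin{equation}\label{jensen}
\iint_{r<R(z)}A_E(\partial_tm)\,dt\,dz\le\sum_i\sigma_i\|\nabla w_i\|^2_{L^2(U_E\cap\Omega_i)}.
\end{equation}
If a function $g$ vanishes at one end of an interval of length $\Lambda$, then
\begin{equation}\label{wirt}
\int g^2\,dt\le(2\Lambda/\pi)^2\int(g')^2\,dt.
\end{equation}
We also use $Q_E^\delta(m)\lesssim\sum_i(m_i-m_{i+1})^2$.

\emph{Case (F).} Here $\|y_{ij}\|_{H^1}^2\lesssim e_F$. Cover $\{1/(2k)<r<R(z)/2\}$ by balls $B(x,r(x)/2)\subset U_E$ with bounded overlap. The layer $r\sim2^{-j}$ needs $O(2^j)$ balls, so $O(k)$ balls suffice. None is needed if $k=1$. For each $F_{ij}\supset E$, require $y_{ij}$ to have mean zero on each ball. These are $O(kN_J)$ linear conditions on $w$ in total.

Put $R_k=\min\{R,1/k\}$. Use Poincar\'e's inequality on the balls, and \eqref{hardy} where $r\ge R/2$. This bounds the integral of $y_{ij}^2/r^2$ over $U_E\cap\{r>R_k/2\}$ by $Ce_F$. Let $m^0(z)=m(R_k(z),z)$. By \eqref{ang} and the one-dimensional trace inequality on $R_k/2<r<R_k$,
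\begin{equation}\label{outer}
\iint_{R_k<r<R}Q_E^\delta(m)\dm+\int_EQ_E^\delta(m^0)\,dz\lesssim e_E.
\end{equation}
For fixed $z$, the remaining range $\eps<r<R_k$ has length at most $\Lambda=\ln^+(1/(k\eps))\le L$ in $t$. On it we write $m=m^0+(m-m^0)$. By \eqref{outer}, the first part contributes $O(\sqrt L|w|)$ to $\QQ^{1/2}$. For the second part we use $Q_E^\delta\le\mu A_E$, \eqref{wirt} and \eqref{jensen}. As the sets $U_E$ are disjoint, it contributes at most $(2\Lambda/\pi)\sqrt\mu\,|w|$.

\emph{Case (E).} For $k\ge2$ we impose the $O(N_J)$ conditions (F) and use the previous case. Let $k=1$, and recall that now $\eps=h$. Put $\tilde m(r,z)=m(\min\{r,R(z)\},z)$ for $h\le r\le1$, and let $\bar m(r)$ be its mean in $z$. Define
\[
m^0(z)=\bar m(h)+\tilde m(1,z)-\bar m(1).
\]
By an inverse inequality, $\bar m_i(h)$ differs by $O(e_E^{1/2})$ from the edge average of $w_i$, which is the same for all $i$. The proof of \eqref{outer}, applied to $y'_{ij}$, gives
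\[
\int_E|(m_i-m_j)(R(z),z)-c_{ij}|^2dz\lesssim e_F.
\]
Together these estimates give $\int_EQ_E^\delta(m^0)\,dz\lesssim e_E$. The $z$-mean of $\tilde m-m^0$ vanishes at $r=h$, and its mean-free part vanishes at $r=1$. The two parts are orthogonal in $L^2(E)$, so \eqref{wirt} applies to their sum after integration in $z$. We conclude as in case (F).
\end{proof}

The lower bounds use the extremal function of \eqref{wirt}. Given an integer $k\ge1$, put $a=c_1/k$ and $\Lambda=\ln(a/(L\eps))$, where $c_1\sim1$ is small. Then $\Lambda\le L$ and
\begin{equation}\label{Lam}
\Lambda=\ln\frac1{k\eps}-O(\sqrt L).
\end{equation}
Suppose that $\Lambda\ge2$. Let
\[
\phi(r)=\sin\Big(\frac{\pi}{2\Lambda}\ln\frac ar\Big)\quad\text{for }L\eps<r<a,
\]
with $\phi=1$ for smaller $r$ and $\phi=0$ for larger $r$. Let $\Psi_E$ be the span of $k$ translates of a fixed smooth bump scaled to width $a$. We place them in the middle third of $E$, with gaps of length $a$. For $\psi\in\Psi_E$, put $f=\phi(r)\psi(z)$. If $c_1$ is small, $I_hf$ is supported in $U_E$.

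For $\xi\in\R^q$, define $w(\xi,\psi)\in W$ by $w_i=\xi_iI_hf$ and $w_{ij}=w_i$. It has no membrane energy. Finally, put
\[
D'_E=D_E\cap\{L\eps<r<a\},\qquad Z=\iint_{D'_E}f^2\dm=\frac\Lambda2\|\psi\|_{L^2(E)}^2.
\]

\begin{lemma}\label{lem:test}
If $\Lambda\ge2$, then
\[
|w(\xi,\psi)|^2\le\frac{\pi^2}{4\Lambda^2}\big(1+C\Lambda^{-1/2}\big)A_E(\xi)Z,\qquad
\iint_{D'_E}\max_\varphi|f-I_hf|^2\dm\lesssim\frac Z{\Lambda^2}.
\]
\end{lemma}

\begin{proof}
Since $h\le e^{-2}a$, the interpolants of different bumps have disjoint supports. It therefore suffices to treat one bump of height one, for which $\|\psi\|^2\sim a$. We have $\int(\phi')^2r\,dr=\pi^2/(8\Lambda)$ and $\int\phi^2r\,dr\lesssim a^2/\Lambda^2$. Hence on wedge $i$
\[
\|\nabla f\|_{L^2}^2=\alpha_i\frac{\pi^2}{8\Lambda}\big(1+O(\Lambda^{-1})\big)\|\psi\|^2.
\]
The gradient of $f$ is continuous except on $r=a$. Away from that cylinder, $|\nabla^jf|\lesssim\Lambda^{-1}(r+\eps)^{-j}$ for $j=1,2$. The elements of the support that meet $r=a$ have total volume $O(ha^2)$. Elementwise interpolation estimates now give
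\[
\|\nabla(f-I_hf)\|_{L^2}^2\lesssim a\Lambda^{-2},\qquad|f-I_hf|\lesssim\frac{h}{\Lambda(r+\eps)}.
\]
Both claims follow.
\end{proof}

\begin{theorem}[Exact asymptotics]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\ell\ge0$, and let the primal space be standard. Use $\delta$-scaling, or deluxe scaling with $\mu$ computed from \eqref{dlx}. Then
\[
\kappa(M^{-1}K)=\frac{4\mu}{\pi^2}\,L^2+O(L^{3/2}),\qquad L=1+\ln^+\frac H{\max\{h,\ell\}}.
\]
More generally, let $N_\mu$ be the number of junction edges with $\mu_E(\delta)=\mu$. For every $n\ge1$,
\[
\frac2\pi\sqrt\mu\,\ln^+\frac{H}{\eps(1+n/N_\mu)}-C\sqrt L\ \le\ \sqrt{\lambda_n}\ \le\ \frac2\pi\sqrt\mu\,\ln^+\frac{H}{\eps(1+n/N_J)}+C\sqrt L.
\]
\end{theorem}

\begin{proof}
By \eqref{sv} it suffices to bound $s_n$. For the upper bound, choose $k\sim1+n/N_J$ so that the subspace in Lemma~\ref{lem:up} has codimension less than $n$. When $n/N_J$ is below a fixed constant we take $k=1$. Lemmas~\ref{lem:red} and~\ref{lem:up} and the min--max principle give the bound.

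For the lower bound, locality shows that at most $p_0\lesssim1$ constraints act on the functions supported in one $U_E$. Take $k=\lceil n/N_\mu\rceil+p_0$. If $\Lambda<2$, the claim is trivial by \eqref{Lam}. Otherwise, on each of the $N_\mu$ edges choose $\xi\ne0$ with $Q_E^\delta(\xi)=\mu A_E(\xi)$. The functions $w(\xi,\psi)$ that belong to $\widetilde W$ form a space of dimension at least $k-p_0$. By Lemma~\ref{lem:test} they satisfy
\[
\QQ(w)^{1/2}\ge(\sqrt\mu-C/\Lambda)\big(A_E(\xi)Z\big)^{1/2},\qquad\text{and so}\qquad
\QQ(w)^{1/2}\ge\Big(\frac2\pi\sqrt\mu\,\Lambda-C\sqrt\Lambda\Big)|w|.
\]
Both $\QQ(w)$ and $|w|^2$ are additive over different edges. The last inequality therefore holds on a subspace of dimension at least $n$. Lemma~\ref{lem:red}, \eqref{Lam} and the min--max principle give the lower bound. The formula for $\kappa$ is the case $n=1$.
\end{proof}

We next allow arbitrary matrices in the face blocks of the scaling, and arbitrary constraints, which need not be local.

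\begin{theorem}[The best face-wise method]\label{thm:opt}
Let Assumption~\ref{ass} hold, let $\ell\ge0$, and let $N_*$ be the number of junction edges with $\min_\delta\mu_E(\delta)=\mu_*$. For every face-wise scaling and every primal space with at most $n_c$ constraints,
\[
\sqrt{\kappa}\ge\frac2\pi\sqrt{\mu_*}\,\ln^+\frac{H}{\eps(1+n_c/N_*)}-C\sqrt L,
\]
where $C$ is independent of the scaling and of the constraints. With face averages and a suitable $\delta$-scaling, $\sqrt\kappa=\frac2\pi\sqrt{\mu_*}L+O(\sqrt L)$. If $N_*\gtrsim N_J$, the lower bound is attained up to $O(\sqrt L)$ for every $n_c$ that is at least the number of face averages.
\end{theorem}

\begin{proof}
\emph{Choice of test functions.} Among the $N_*$ edges, select $N'\gtrsim N_*$ such that no two lie on a common face. Fix one of them, and identify $Q_E^\delta$ and $A_E$ with symmetric matrices. The function $\operatorname{tr}(YQ_E^\delta)$ is convex in $\delta$. It is linear in $Y$ on the compact convex set $\{Y\succeq0:\operatorname{tr}(YA_E)=1\}$. By the minimax theorem \cite{Si}, some such $Y$ satisfies $\operatorname{tr}(YQ_E^\delta)\ge\mu_*$ for all real weights. Factoring $Y$ gives vectors $\xi^s_E$, $1\le s\le q_0\lesssim1$, with
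\begin{equation}\label{mm}
\sum_sA_E(\xi_E^s)=1,\qquad\sum_sQ_E^\delta(\xi_E^s)\ge\mu_*\quad\text{for all }\delta.
\end{equation}

Take $k=\lfloor q_0n_c/N'\rfloor+1$. By \eqref{Lam} we may assume that $\Lambda\ge2$, and then $\ell\le\eps$. Since $kN'>q_0n_c$, there are $\psi_E\in\Psi_E$, not all zero, such that
\[
w^s=\sum_Ew(\xi_E^s,\psi_E)\in\widetilde W\qquad\text{for all }s.
\]
Discard the edges with $\psi_E=0$. Write $f_E$ and $Z_E$ for the quantities in Lemma~\ref{lem:test}, and put $u^s=\HH E_Dw^s$.

\emph{Reduction to scalar weights.} For a function $y$ on a face at $E$, define
\[
\langle y\rangle=\frac1{Z_E}\iint_{D'_E}yf_E\dm,\qquad\text{so that}\qquad Z_E\langle y\rangle^2\le\iint_{D'_E}y^2\dm.
\]
Cauchy--Schwarz in $\varphi$ on each wedge gives
\begin{equation}\label{low}
|u^s|^2\ge\sum_EZ_E\sum_ib_i\Big(\langle u_i^s|_{F_{i,i+1}}\rangle-\langle u_i^s|_{F_{i,i-1}}\rangle\Big)^2.
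\end{equation}
The scaling is face-wise, no other selected edge lies on $F_{i,i+1}$, and the wire basket basis functions vanish where $r>h$. Hence $\langle u_i^s|_{F_{i,i+1}}\rangle$ is a linear function, independent of $s$, of components $i$ and $i+1$ of $\xi_E^s$. If both components equal one, the face values are already assembled. The linear function then equals $\langle I_hf_E\rangle=1+O(1/\Lambda)$. Let $\delta_{i,i+1}$ be its first coefficient. We obtain real weights, independent of $s$, with
\[
\langle u_i^s|_{F_{i,i+1}}\rangle=g_{i,i+1}(\xi_E^s)+O(|\xi_E^s|/\Lambda).
\]
The trace from the other side of each face differs little, because
\[
\sum_EZ_E\sum_i\big\langle(u_i^s-u_{i+1}^s)|_{F_{i,i+1}}\big\rangle^2\le\frac{\ell}{L\eps}|u^s|^2\le\frac{|u^s|^2}L.
\]
Insert these two estimates into \eqref{low}, sum over $s$ and use \eqref{mm}. The result is
\[
(1+CL^{-1/2})\Big(\sum_s|u^s|^2\Big)^{1/2}\ge(\sqrt{\mu_*}-C/\Lambda)\Big(\sum_EZ_E\Big)^{1/2}.
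\]
On the other hand, \eqref{sv} and Lemma~\ref{lem:test} give
\[
\sum_s|u^s|^2\le\kappa\sum_s|w^s|^2\le\kappa\,\frac{\pi^2}{4\Lambda^2}(1+C\Lambda^{-1/2})\sum_EZ_E.
\]
Together with \eqref{Lam}, this proves the lower bound.

\emph{Attainment.} Choose minimizing weights on every edge, so that $\mu=\mu_*$, and apply Theorem~\ref{thm:main} with face averages. To use $n-1$ further constraints, require orthogonality to the first $n-1$ right singular vectors of $P$, omitting any with singular value zero. These vectors are orthogonal to $\widehat W=\ker P$, which contains the interior functions. We thus obtain a primal space with $\sqrt\kappa\le s_n+1$, and Theorem~\ref{thm:main} bounds $s_n$.
\end{proof}

When $\ell\gg h$, both the scaling and the face averages are essential in Theorem~\ref{thm:main}.

\begin{theorem}[Linear growth]\label{thm:lin}
Let Assumption~\ref{ass} hold and let $\ell>0$.
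\begin{itemize}
\item[(a)] With the $\rho$-scaling \eqref{rho} and any local primal space, $\kappa\gtrsim\ell/h$.
\item[(b)] Suppose that two subdomains of diameter $O(H)$ share a face, and that the constraints involve only values on $\WB$. Then every face-wise scaling has $\kappa\gtrsim\min\{\ell,H\}/h$.
\item[(c)] Suppose that, on each face $F_{ij}$, the constraints equate the averages of $w_i$ and $w_{ji}$ over some union of junction edges. Then deluxe scaling has $\kappa\lesssim(1+H/\ell)H/h$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $F=F_{ij}$ carry $p_0$ constraints. Choose $w\in\widetilde W$ whose only nonzero component is the copy $w_{ji}$, supported at $p_0+1$ nodes of $F\setminus\WB$, with maximal absolute value one. Then $|w|^2\lesssim h^2/\ell$. By \eqref{rho}, $(E_Dw)_i$ is of order one at some node, and it vanishes at a node at most $p_0+1$ fine edges away. Hence $|E_Dw|_S^2\gtrsim h$.

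(b) Number the two subdomains $1$ and $2$ in the cyclic order at a junction edge of their common face. For $k=1,2$, set $w^k_k=1$, set the copies held by $\Omega_k$ to one, and set all other values of $w^k$ to zero. Then, at the nodes of $\WB$ only, replace every copy $w^k_{ij}$ by $w^k_j$. The result agrees on $\WB$ with an assembled function, so $w^k\in\widetilde W$. Only $O(1/h)$ values were changed, so $|w^k|^2\lesssim h/\ell$.

Let $u^k=\HH E_Dw^k$. At the nodes outside $\WB$, the face-wise property gives
\[
u_1^1+u_1^2=1\ \text{ on }F_{12},\qquad u_2^1=0\ \text{ on }F_{23},\qquad u_1^2=0\ \text{ on }F_{q1}.
\]
These identities hold on pieces of area $\sim1$ of the coarse triangles at the edge. The Friedrichs and trace inequalities give $\|u_2^1\|\lesssim|u^1|$ and $\|u_1^2\|\lesssim|u^2|$, with norms in $L^2(F_{12})$. Also $\|u_1^1-u_2^1\|\le\sqrt\ell\,|u^1|$. Hence
\[
1\lesssim\|u_1^1+u_1^2\|^2\lesssim(1+\ell)\big(|u^1|^2+|u^2|^2\big)\lesssim(1+\ell)\,\kappa\,h/\ell.
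\]

(c) The number $c_{ij}$ is the average of $w_{ji}-w_j-y'_{ij}$ over the given edges. An inverse inequality from the edges to the face gives $c_{ij}^2\lesssim h^{-1}(1+\ell)e_F$. Now use \eqref{owner}.
\end{proof}

\begin{remark}
Part (a) applies to both primal spaces of \cite{G}, already for two box-shaped cells in an extracellular box. It contradicts the $h$-independent constant in the main theorem there. The step that fails is the last one in the face estimate, which bounds the $H^{1/2}$ seminorm of a copy by the local energy. That energy controls the copy only in $L^2$. In \cite{DGS} the penalty corresponds to $\ell\sim h$, and an inverse inequality supplies the missing control.

Parts (b) and (c) show that, with deluxe scaling at a fixed time step, vertex and edge constraints give growth of exactly linear order. Linear growth is also the trend reported in \cite{G} for that primal space. The much milder growth reported there with face averages is not what (a) predicts for \eqref{rho} when $\ell\gg h$. Our statements concern the operators as defined, and we have not examined the implementation.
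\end{remark}

\section{Evaluation of the Constants}\label{sec:ex}

The function $\mu_E(\delta)$ is convex. A minimizer can therefore be chosen with all the symmetries of the junction.

\subsection{The Poisson problem on cubes}

Let $\ell=0$ and $\sigma_i=1$, and divide a box into $N$ equal cubes, at least two in each direction. By symmetry the weights $1/2$ are optimal. For them,
\[
Q_E^\delta(m)=\frac1\pi\big[(m_1-m_3)^2+(m_2-m_4)^2\big],\qquad A_E(m)=\frac\pi2\sum_im_i^2,
\]
so $\mu=\mu_*=4/\pi^2$. With arithmetic averaging or deluxe scaling, and with face averages or edge averages, Theorem~\ref{thm:main} gives
\[
\kappa=\frac{16}{\pi^4}\ln^2\frac Hh+O\Big(\ln^{3/2}\frac Hh\Big),\qquad
\sqrt{\lambda_n}=\frac4{\pi^2}\ln^+\frac{H}{h(1+n/N)}+O\Big(\ln^{1/2}\frac Hh\Big).
\]
By Theorem~\ref{thm:opt}, the best face-wise method with $(H/h)^\gamma$ constraints per cube, $0<\gamma<1$, has leading constant $16(1-\gamma)^2/\pi^4$.

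\subsection{Triple junctions with equal conductivities}

Let $q=3$ and $\sigma_i=1$. For the weights $1/2$, using $\sum_i\alpha_i=2\pi$,
\[
Q_E^\delta(m)=\frac14\sum_i\frac{(m_{i+1}-m_{i-1})^2}{\alpha_i}=\frac{\pi}{2\alpha_1\alpha_2\alpha_3}\,\min_{c\in\R}A_E(m-c\mathbf 1).
\]
Thus $\mu_E=\pi/(2\alpha_1\alpha_2\alpha_3)$, which quantifies the cost of a narrow wedge between two cells. For general weights, $Q_E^\delta$ has rank at most two, so \eqref{unit} gives
\[
2\mu_E(\delta)\ge\sum_i\frac{Q_E^\delta(\mathbf e_i)}{\alpha_i}\ge\sum_{i<j}\frac{\delta_{ij}^2+\delta_{ji}^2}{\alpha_i\alpha_j}\ge\frac{\pi}{\alpha_1\alpha_2\alpha_3}.
\]
Equality forces all weights to be $1/2$. So deluxe scaling has a strictly larger junction constant unless the three angles are equal.

\subsection{Two cells joined end to end}

Let two cells of conductivity $\sigma_c$ occupy the angles $\pi/2$, and let the extracellular space, of conductivity $\sigma_e$, occupy the angle $\pi$. Use the weights $1/2$ between the cells, and give the extracellular side the weight $t$ on both membranes. The even and odd modes decouple, and
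\[
\mu_E=\frac4{\pi^2}(\sigma_c+\sigma_e)\max\Big\{\frac{t^2}{\sigma_e},\frac{(1-t)^2}{\sigma_c}\Big\}.
\]
Deluxe scaling has $t=\sigma_e/(\sigma_e+2\sigma_c)$. The optimum is $t=\sqrt{\sigma_e}/(\sqrt{\sigma_e}+\sqrt{\sigma_c})$. If all junctions are of this type, the coefficients of $L^2$ in $\kappa$ are, respectively,
\[
\frac{16}{\pi^4}\,\frac{(\sigma_c+\sigma_e)\max\{\sigma_e,4\sigma_c\}}{(\sigma_e+2\sigma_c)^2}
\qquad\text{and}\qquad
\frac{16}{\pi^4}\,\frac{\sigma_c+\sigma_e}{(\sqrt{\sigma_c}+\sqrt{\sigma_e})^2}.
\]

\section{Conclusion}

We have determined the leading term of the BDDC condition number for the EMI model and for scalar diffusion on regular polyhedral partitions, and its minimum over all face-wise scalings. For cardiac simulations the results favor deluxe scaling with face averages. With $\tau=0.01$\,ms, $\sigma_{\max}=20$\,mS/cm and $C_m=1\,\mu$F/cm$^2$, the length $\ell$ is $2$\,mm, which exceeds the size of a myocyte. The condition number is then bounded independently of the mesh and of the number of cells. With only vertex and edge constraints it is of order $H/h$.

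The remainders in our formulas depend on the conductivity contrast and are not explicit, so the leading term alone need not be accurate at moderate $H/h$. Non-matching meshes, curved cells, and an extracellular space split into several continuously coupled subdomains when $\ell>0$ are not covered.

\end{document}
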